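\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\title{The logarithmic step size is an optimal tuning-free annealing schedule\\ for stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that the last iterate of stochastic gradient descent (SGD) misses the well of the global minimizer. For Gaussian gradient noise and a generic smooth non-convex function on $\R^d$, we prove a two-sided formula for this probability that holds for every non-increasing schedule of stable step sizes. Its constants depend on neither the schedule nor the horizon $T$. We deduce that the logarithmic step size $\eta_t=\eta_0(1-\ln t/\ln T)$ fails with probability of exact order $(\ln^2T/T)^{\alpha}$ for every fixed $\eta_0>0$, where $\alpha$ is an explicit exponent of the landscape. No stable decaying schedule improves on this by more than a constant factor uniformly over an interval of noise levels, even if it is designed for the given function. Every schedule of fixed shape, including the cosine and linear ones, is worse by an unbounded factor. With exact knowledge of the function and the noise level, the optimal order is $(\ln T/T)^{\alpha}$.
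\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) \cite{robbins} is usually run with a step size that starts large and decays. The customary explanation is that large steps carry the iterates out of poor local minima, and small steps let them settle in a good one. Many shapes of decay are in use. Loshchilov and Hutter \cite{sgdr} combined a cosine decay with warm restarts. Shamaee, Fathi Hafshejani and Saeidian \cite{source} replaced the cosine by the logarithmic step size $\eta_t=\eta_0(1-\ln t/\ln T)$ and reported gains on several image classification tasks.

The standard non-convex theory does not distinguish these shapes. It bounds the squared gradient norm of a randomly drawn iterate, and gives $O(1/\sqrt T)$, at most up to logarithms, for the constant \cite{ghadimi}, cosine and exponential \cite{li}, step decay \cite{wang} and logarithmic \cite{source} step sizes. No schedule does better by this criterion \cite{drori}. Moreover, the rate in \cite{source} needs $\eta_0$ of order $\ln T/\sqrt T$, while the method is run with a moderate constant $\eta_0$ and returns its last iterate. We therefore ask which decay is most likely to leave the last iterate in the best minimum.

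This is a question about simulated annealing, with the step size as the temperature. On finite state spaces, Hajek \cite{hajek} characterized the schedules that converge, and Catoni \cite{catoni91,catoni92} found the optimal finite-horizon exponent; see also \cite{trouve}. One schedule in \cite{catoni92} is optimal up to a constant but depends on the landscape. A second works uniformly in the landscape, but is shown to be optimal only in the exponent. For Langevin dynamics, convergence is classical \cite{chiang,holley}, and Tang and Zhou \cite{tang} proved polynomial rates when the discretization step is chosen separately from the temperature. For SGD the two are tied together. Azizian et al.\ \cite{azizian} determined the exponential order of the time that constant-step SGD needs to reach a global minimizer. Ozgul et al.\ \cite{ozgul} proved that a decaying step size optimizes block-separable functions in polynomial time under Gaussian noise, assuming a spectral comparison between SGD and its diffusion limit.

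Exponents cannot answer our question, because the logarithmic, cosine, linear and exponential step sizes turn out to share the same one. Table \ref{tab} lists the exact orders obtained here.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Step size & Conditions & Failure probability\\
\hline
Constant, $O(1/t)$, $O(1/\sqrt t)$ & fixed $\eta_0\le1/L$ & $1$\\
Linear or exponential & fixed $\eta_0\le1/L$ & $(\ln^3T/T)^\alpha$\\
Cosine & fixed $\eta_0\le1/L$ & $(\ln^{5/2}T/T)^\alpha$\\
\textbf{Logarithmic} & \textbf{any fixed} $\eta_0>0$ & $(\ln^2T/T)^\alpha$\\
\hline
Best decaying schedule & $f$ known, $\sigma$ known up to an interval & $(\ln^2T/T)^\alpha$\\
Best decaying schedule & $f$ and $\sigma$ known exactly & $(\ln T/T)^\alpha$\\
\hline
\end{tabular}
\caption{Exact order of the probability that the last iterate misses the global well, from the worst local minimizer. Here $\sigma$ is the noise level, and the last two rows concern non-increasing schedules bounded by $1/L$.}
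\label{tab}
\end{table}

\subsection{Contribution}
We work with SGD under isotropic Gaussian gradient noise, the model of \cite{shi,ozgul}.
\begin{itemize}
\item \emph{A formula for every decaying schedule} (Theorem \ref{main}). Let $U_m$ be the excess value and $H_m$ the depth of a spurious local minimizer $m$, and let $\beta_t=2/(\sigma^2\eta_t)$. The worst-case failure probability $p$ satisfies
\[
\ln\frac1p=\min_{m}\ \min_{0\le t\le T}\Big\{U_m\beta_t+\Theta(1)\sum_{s>t}\eta_se^{-H_m\beta_s}\Big\}+O(1),
\]
uniformly over schedules and horizons. This holds for the discrete iteration, with any number of wells in any fixed dimension.
\item \emph{The rate of the logarithmic step size} (Theorem \ref{log}). It is $(\ln^2T/T)^\alpha$, where $\alpha=\min_mU_m/H_m$. No tuning is needed, and $\eta_0$ may even exceed the stability threshold.
\item \emph{The exact price of not tuning} (Theorem \ref{opt}). Any fixed uncertainty in $\sigma$ costs a factor $\ln T$ in the horizon. The logarithmic step size pays exactly this price, and every fixed shape pays more.
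\end{itemize}
The exponent $\alpha$ is the reciprocal of Catoni's difficulty \cite{catoni92}, and we claim no credit for it. The picture of a well that freezes as the temperature falls appears in \cite{huse}. Reducing the dynamics to jumps between minima is the method of Freidlin and Wentzell \cite{fw}, and sharp jump rates are known for reversible diffusions at a fixed temperature \cite{bovier}. Our task is to control these rates up to constants for a discrete chain that is neither reversible nor homogeneous, and to combine them along an arbitrary schedule.

Section 2 describes the setting. Section 3 contains the convergence results, Section 4 compares the common step sizes, and Section 5 concludes. The lemmas are proved in Appendix A. Our notation is as follows.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm. The \emph{path} of the iterates is their polygonal interpolation.
\item $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.
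\end{itemize}

\section{Problem Set-Up}
We minimize $f:\R^d\to\R$, normalized so that $\min f=0$, by the iteration
\begin{equation}\label{sgd}
x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\sigma\xi_t\big),\qquad t=1,\dots,T.
\end{equation}
The $\xi_t$ are independent $N(0,I_d)$ vectors, independent of $x_1$. The step sizes are deterministic, and steps of size zero are discarded. The noise level lies in a fixed interval $[\sigma_1,\sigma_2]$ with $0<\sigma_1<\sigma_2$, and $\E f(x_1)\le F$ for a fixed $F$ above all critical values of $f$. Constants may depend on $f$, $F$, $\sigma_1$, $\sigma_2$ and on parameters declared fixed.
\begin{itemize}
\item \textbf{Assumption 1.} $f$ is $C^3$, its gradient is $L$-Lipschitz, and its Hessian is Lipschitz.
\item \textbf{Assumption 2.} $f(x)\to\infty$ as $\|x\|\to\infty$, and $\|\nabla f\|^2\ge2\mu f-b_0$ for some $0<\mu\le L$ and $b_0$. The Hessian is invertible at every critical point.
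\end{itemize}
The set $\mathcal Z$ of critical points is then finite, and
\begin{equation}\label{morse}
\|\nabla f(x)\|\ge c\min\{1,\operatorname{dist}(x,\mathcal Z)\}.
\end{equation}
Let $\M$ be the set of local minimizers and $o$ a global minimizer. For $i,j\in\M$, let $\Phi(i,j)$ be the infimum, over continuous curves from $i$ to $j$, of the maximum of $f$ on the curve. Clearly $\Phi(i,j)\le\max\{\Phi(i,m),\Phi(m,j)\}$. Put
\[
U_m=f(m),\qquad\Phi_m=\Phi(m,o),\qquad H_m=\Phi_m-U_m .
\]
We call $H_m$ the depth of $m$.
\begin{itemize}
\item \textbf{Assumption 3.} The global minimizer is unique, $\M\ne\{o\}$, and the depths $H_m$ are distinct.
\end{itemize}
Uniqueness and distinctness can be arranged by an arbitrarily small perturbation of $f$. The \emph{global well} $W$ is the component of $\{f<\min_{m\ne o}\Phi_m\}$ that contains $o$. It contains no other local minimizer. We define
\[
p=\Pb(x_{T+1}\notin W),\qquad \alpha=\min_{m\ne o}\frac{U_m}{H_m},\qquad
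\beta_t=\frac{2}{\sigma^2\eta_t},\qquad R_m(t)=\sum_{s>t}\eta_se^{-H_m\beta_s},
\]
with $\beta_0=0$. Here $\beta_t$ acts as an inverse temperature, and $R_m(t)$ measures the opportunities to escape from $m$ that remain after step $t$.

\subsection{The Logarithmic Step Size}
\begin{definition}[\cite{source}]
The logarithmic step size with parameter $\eta_0>0$ and horizon $T$ is
\begin{equation}\label{logstep}
\eta_t=\eta_0\Big(1-\frac{\ln t}{\ln T}\Big),\qquad t=1,\dots,T.
\end{equation}
\end{definition}
At $t=sT$ this equals $\eta_0\ln(1/s)/\ln T$. So for fixed $\eta_0$, most steps have order $1/\ln T$, which is the scale at which wells freeze. The next notion makes this precise.

\begin{definition}
A family of non-increasing schedules, indexed by $T$, has \emph{dwell time} $\tau=\tau(T)$ if, for all fixed $0<a<b$ and all large $T$,
\[
\sum_{t:\ u<\beta_t\le u+1}\eta_t\asymp\tau\qquad\text{uniformly in }u\in[a\ln T,\,b\ln T].
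\]
\end{definition}

\begin{lemma}\label{dwell}
Fix $\eta_0,q>0$. The dwell time is $T/\ln^2T$ for \eqref{logstep}, $T/\ln^{5/2}T$ for $\frac{\eta_0}2(1+\cos\frac{\pi t}T)$, $T/\ln^{2+1/q}T$ for $\eta_0(1-t/T)^q$, and $T/\ln^3T$ for $\eta_0T^{-t/T}$.
\end{lemma}

\section{Algorithm and convergence}
Algorithm \ref{alg} is the method of \cite{source}, with cycle lengths that may differ. We first analyze one run of an arbitrary decaying schedule, then one cycle of Algorithm \ref{alg}, and finally its restarts.

\begin{algorithm}[h]
\caption{SGD with the logarithmic step size and warm restarts}\label{alg}
\KwIn{$\eta_0$, a starting point $x$, cycle lengths $T_1,\dots,T_l\ge2$.}
\For{$i=1,\dots,l$}{
\For{$t=1,\dots,T_i$}{
update $x$ by \eqref{sgd} with step size $\eta_0(1-\ln t/\ln T_i)$ and fresh noise\;}}
\KwOut{the last iterate $x$.}
\end{algorithm}

\subsection{Convergence results for arbitrary decaying step sizes}
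Call a schedule \emph{admissible} if $1/L\ge\eta_1\ge\dots\ge\eta_T>0$. Put $A=1+\max_{i,j}\Phi(i,j)$. Fix $\delta>0$ such that distinct numbers among the critical values and the $\Phi(i,j)$ differ by more than $4\delta$, and so do distinct depths, including $H_o=0$.

The first lemma describes a single step $x\to x^+$ of size $\eta$, with $\beta=2/(\sigma^2\eta)$.
\begin{lemma}\label{drift}
If $\eta\le1/L$, then $\E f(x^+)\le(1-\mu\eta)f(x)+C\eta$. In particular, $\sup_t\E f(x_t)\le C$ for admissible schedules. Moreover, for fixed $\epsilon\in(0,1)$, large $\beta$ and $0<\lambda\le(1-\epsilon)\beta$,
\begin{equation}\label{expo}
\E\, e^{\lambda(f(x^+)-f(x))}\le\exp\Big(\lambda\eta\big(-\tfrac\epsilon2\|\nabla f(x)\|^2+C\eta\big)\Big).
\end{equation}
\end{lemma}
The second lemma is a rough bound for short stretches, during which the step size may fall arbitrarily fast.
\begin{lemma}\label{climb}
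Fix $a<a'$ and $\epsilon,K'>0$. Suppose that $\lfloor\beta_t\rfloor$ is non-decreasing, is at least $k$, and takes each value $j$ at most $K'j^2$ times. From a point with $f\le a$, the path reaches $\{f\ge a'\}$ with probability at most $Ce^{-k(a'-a-\epsilon)}$.
\end{lemma}

We now record the run as a sequence of local minimizers. The construction uses constants $\rho_0$ and $K$, chosen in Lemma \ref{jump}, and a large integer $k_*$. For an integer $k\ge k_*$, \emph{block} $k$ consists of the steps with $\lfloor\beta_t\rfloor=k$. Put $N=Kk^2$, and cut block $k$ into consecutive \emph{cells} of $2N$ steps, leaving fewer than $2N$ steps over at its end. Number all cells $r=1,\dots,n$ in order of time, and let $k_r$ be the block of cell $r$.

In block $k$, the \emph{core} of $i\in\M$ is the ball of radius $\rho_0/\sqrt k$ around $i$. The \emph{checkpoint} of cell $r$ is the first time in its first half at which the iterate lies in a core, and the \emph{label} $Y_r$ is the center of that core. If there is no such time, the checkpoint is the middle of the cell and $Y_r=\dagger$. Let $\F_r$ be the history up to the checkpoint. The move from $Y_r$ to $Y_{r+1}$ is \emph{inner} if $k_{r+1}=k_r$, and \emph{outer} otherwise.

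\begin{lemma}\label{jump}
There are $\rho_0,K,c,C$ such that the following hold for all large $k_*$ and all admissible schedules. Write $k=k_r$. In (i)--(iii), probabilities are conditional on $\F_r$.
\begin{enumerate}
\item[(i)] If $Y_r=i\in\M$, an inner move goes to a given $j\in\M\setminus\{i\}$ with probability at most $Cke^{-k(\Phi(i,j)-U_i)}$.
\item[(ii)] Let $\emptyset\ne S\subsetneq\M$ and $\phi=\min\{\Phi(i,j):i\in S,\ j\in\M\setminus S\}$. For each block $k$ there are $i\in S$ and $j\in\M\setminus S$ with $\Phi(i,j)=\phi$, such that every inner move from $j$ in that block goes to $i$ with probability at least $cke^{-k(\phi-U_j)}$.
\item[(iii)] Let $r$ be the last cell of its block, let $Y_r=i\in\M$, and let $h$ be a value of $\Phi$. The path reaches $\{f\ge h\}$ by the next checkpoint, or by the end of the run if $r=n$, with probability at most $Ce^{-k(h-U_i-\delta)}$.
\item[(iv)] $\Pb(Y_r=\dagger)\le Ce^{-Ak}$. The same bound holds conditionally on $\F_{r-1}$ when $Y_{r-1}\ne\dagger$.
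\end{enumerate}
\end{lemma}

The next lemma converts these estimates into hitting bounds. For $\emptyset\ne S\subseteq\M$, put
\[
\Phi(S,j)=\min_{i\in S}\Phi(i,j),\qquad D(S)=\max_{j\in\M\setminus S}\big(\Phi(S,j)-U_j\big),\qquad D(\M)=0 .
\]
\begin{lemma}\label{hit}
Consider successive inner moves in block $k$, stopped when the label lies in $S\cup\{\dagger\}$. The following hold conditionally on the past, with constants that do not depend on $k_*$.
\begin{enumerate}
\item[(i)] For $j,j'\in\M\setminus S$, the labels started at $j$ visit $j'$ before stopping with probability at most $Ce^{-k(\Phi(S,j')-\Phi(S,j))}$.
\item[(ii)] Fix $D\ge\delta$ and $D'\ge0$. Suppose that $D(S)\le D$ and that $D(S\cup\{i\})\le D'$ for some $i\in\M$. If $\nu k\ge e^{k(D'+\delta)}$, the probability of not stopping within $\nu$ inner moves is at most $\exp(-c\nu ke^{-kD})$.
\end{enumerate}
\end{lemma}

We can now prove the main formula.
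\begin{theorem}\label{main}
Under Assumptions 1--3, there are constants $c,C>0$ such that, for every $T$ and every admissible schedule,
\begin{equation}\label{upper}
p\le C\max_{m\ne o}\ \max_{0\le t\le T}\exp\big(-U_m\beta_t-cR_m(t)\big).
\end{equation}
Conversely, let $m\ne o$ and $0\le t\le T$. If $x_1=m$, or if $R_m(0)-R_m(t)\ge C$, then
\begin{equation}\label{lower}
p\ge c\exp\big(-U_m\beta_t-CR_m(t)\big).
\end{equation}
\end{theorem}

\begin{proof}
For $m\ne o$ define the clock
\[
\Gamma_m(r,s)=\sum_{r<q\le s}k_qe^{-k_qH_m}.
\]
We take $k_*$ to be a large constant; in particular, each term is at most $1$. Let $t_0$ be the last step with $\beta_t<k_*$, or $0$ if there is none. Let $r(t)$ be the number of cells completed by step $t$. The step sizes in a cell of block $k$ have sum $\asymp k$. The leftover steps of all blocks contribute at most $\sum_kCke^{-kH_m}\le C$ to $R_m$. Hence
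\begin{equation}\label{clock}
c\,\Gamma_m(r(t),n)-C\le R_m(t)\le C\,\Gamma_m(r(t),n)+C,
\end{equation}
where the left inequality holds for all $t$ and the right one for $t\ge t_0$.

\medskip\noindent\emph{Upper bound.} Call $\Phi_m$ the level of $m$, and let $h_1<\dots<h_J$ be the levels of the minimizers other than $o$. Let $\M_a=\{m\ne o:\Phi_m\le h_a\}$, let $m_a$ be its deepest element, and write $\Gamma_a=\Gamma_{m_a}$. Then $\Gamma_1\ge\dots\ge\Gamma_J$. We claim that if $Y_r\in\M_a$ and $b>a$, then
\begin{align}
\Pb(Y_r,\dots,Y_s\in\M_a\mid\F_r)&\le Ce^{-c\Gamma_a(r,s)},\label{stay}\\
\Pb(\text{the next label outside }\M_a\text{ has level }h_b\mid\F_r)&\le Ce^{-k_r(h_b-h_a)}.\label{rise}
\end{align}
For \eqref{stay}, apply Lemma \ref{hit}(ii) in each block with $S=\M\setminus\M_a$, $i=m_a$, $D=H_{m_a}$ and $D'=D-4\delta$. Its hypotheses hold because $o\in S$ and the depths are distinct. The outer moves, and the runs of inner moves that are too short for the lemma, contribute at most $\sum_k(ke^{-kD}+e^{-3\delta k})\le C$ to the clock.

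For \eqref{rise}, Lemma \ref{hit}(i) with $S=\{o\}$ bounds the probability of such an exit by an inner move of block $k$ by $Ce^{-k(h_b-h_a)}$. An outer move from $i\in\M_a$ to level $h_b$ requires the path to reach $\{f\ge h_b\}$. Since $U_i+\delta\le h_a$, Lemma \ref{jump}(iii) gives the same bound for the outer move that leaves block $k$. Summing over $k\ge k_r$ proves \eqref{rise}.

Now consider the event that $Y_r=o$, that $Y_{r+1},\dots,Y_n\notin\{o,\dagger\}$, and that the highest of their levels is $h_b$. The successive record levels $h_{a_1}<\dots<h_{a_q}=h_b$ cut these labels into at most $J$ stretches, the $e$-th of which lies in $\M_{a_e}$. One stretch lasts at least $\Gamma_b(r,n)/J-1$ on the clock $\Gamma_b$, and hence on its own clock $\Gamma_{a_e}$. Fix the record levels and the long stretch; there are boundedly many choices.

Let $s_r=e^{\delta k_r}$ if $r$ is the last cell of its block, and $s_r=k_r$ otherwise. By Lemma \ref{jump}(i) and (iii), the first move has probability at most $Cs_re^{-k_rh_{a_1}}$. Apply \eqref{rise} to each later record. In the long stretch, first apply \eqref{stay} until the required clock time has passed, and then \eqref{rise} if another record follows. The exponents telescope, so the event has probability at most
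\begin{equation}\label{exc}
Cs_r\,e^{-k_rh_b}\,e^{-c\Gamma_b(r,n)}.
\end{equation}

Split the event $\{x_{T+1}\notin W\}$ according to the last $r$ with $Y_r\in\{o,\dagger\}$. If $Y_r=o$ and $r<n$, we use \eqref{exc}. If $Y_n=o$, the path must still reach $\{f\ge h_1\}$, and Lemma \ref{jump}(iii) gives \eqref{exc} with $b=1$. If $Y_r=\dagger$, Lemma \ref{jump}(iv) and \eqref{stay} give \eqref{exc} with $b=J$. The event that there is no such $r$ has probability at most $Ce^{-c\Gamma_J(0,n)}$ by \eqref{stay}; this is trivial if $n=0$.

Finally, $h_b\ge U_m+H_m$ for $m=m_b$, and
\[
\sum_rs_re^{-k_rH_m}e^{-c\Gamma_m(r,n)/2}\le C.
\]
Indeed, the terms with $s_r=k_r$ are dominated by a Riemann sum of mesh at most $1$ for $\int_0^\infty e^{-cu/2}du$, and the others by a geometric series. With $k_0=0$ we obtain
\[
p\le C\max_{m\ne o}\max_{0\le r\le n}\exp\big(-k_rU_m-c\Gamma_m(r,n)\big).
\]
To deduce \eqref{upper}, use \eqref{clock} at the last step of cell $r$, or at $t_0$ if $r=0$.

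\medskip\noindent\emph{Lower bound.} Fix $m$, and write $H=H_m$ and $\Gamma=\Gamma_m$. Let $\mathcal E=\{i\in\M:H_i\ge H\}$. For $i\in\mathcal E$, let $V_i=\{j\in\M:\Phi(i,j)<\Phi_i\}$. A curve from $V_i$ to $\M\setminus V_i$, or to $W$, must reach $\{f\ge\Phi_i\}$. We claim that
\begin{equation}\label{trap}
\Pb(x_{T+1}\notin W\mid\F_r)\ge ce^{-C\Gamma(r,n)}\qquad\text{if }Y_r\in V_i\text{ and }i\in\mathcal E.
\end{equation}
Within block $k$, labels started at $j\in V_i\setminus\{i\}$ reach $\M\setminus V_i$ before $\{i,\dagger\}$ with probability at most $Ce^{-k(\Phi_i-\Phi(i,j))}$, by Lemma \ref{hit}(i). Together with Lemma \ref{jump}(i), this shows that each inner move from $i$ starts such an escape with probability at most $Cke^{-kH_i}$. Including the label $\dagger$, a run of $\nu$ inner moves started in $V_i$ therefore leaves $V_i$ with probability at most
\[
Ce^{-\delta k}+C\nu ke^{-kH}.
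\]
By Lemma \ref{jump}(iii) and (iv), an outer move leaves $V_i$ with probability at most $Ce^{-\delta k}$. The same bound holds for entering $W$ after the last checkpoint. Cut the inner moves of each block into runs of length $\lceil e^{k(H-\delta)}\rceil$ and one shorter run. For large $k_*$, all these bounds are at most $1/2$. Their sum is at most $C\Gamma(r,n)+C$, because $e^{-\delta k}\le\nu ke^{-kH}$ for a full run. The inequality $1-y\ge e^{-2y}$ on $[0,1/2]$ now gives \eqref{trap}.

It remains to enter one of the sets $V_i$. Let $r=r(t)$. By \eqref{clock}, it suffices to show that $p\ge ce^{-U_m\beta_t-C\Gamma(r,n)}$.

Suppose first that $\Gamma(0,r)\ge2$, and choose $r_0$ with $2\le\Gamma(r_0,r)\le3$. Let $\nu_k$ be the number of inner moves of block $k$ among the cells $r_0+1,\dots,r$. Keep only the blocks with $\nu_kk\ge e^{k(H-3\delta)}$. For large $k_*$, the sum of $\nu_kke^{-kH}$ over the kept blocks lies in $[1,3]$. These blocks have $k\le\beta_t$, so
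\[
X:=\sum_{k\text{ kept}}\nu_kke^{-k\Phi_m}\in[e^{-U_m\beta_t},3].
\]
For $j\notin\mathcal E$ we have $\Phi(m,j)-U_j\le\max\{\Phi_m,H_j\}=\Phi_m$. Thus $D(\mathcal E)\le\Phi_m$, and also $D(\mathcal E\cup\{o\})\le H-4\delta$. By Lemma \ref{hit}(ii), some label in the kept runs lies in $\mathcal E\cup\{\dagger\}$ with probability at least $1-e^{-cX}\ge c'X$. By Lemma \ref{jump}(iv), one of them is $\dagger$ with probability at most $Ce^{-k_*}X$. For large $k_*$, the set $\mathcal E$ is therefore visited with probability at least $c'X/2$. Applying \eqref{trap} at the first such visit completes this case.

Suppose next that $\Gamma(0,r)<2$. We show that, with probability at least $c$, the point $x_{t_0+1}$ lies in a fixed ball around $m$ on which $f\le U_m+\delta$. If $t_0\ge1$, then $\eta_{t_0}\asymp1$, and $x_{t_0}$ lies in a fixed bounded set with probability at least $1/2$, so the Gaussian step achieves this. If $t_0=0$, then as in \eqref{clock} we have $R_m(0)-R_m(t)\le C\Gamma(0,r)+C$. For a large enough constant in the statement, the hypothesis then forces $x_1=m$. From that ball, Lemmas \ref{climb} and \ref{jump}(iv) show that with probability at least $1/2$ we have $Y_1\in V_m$, or $x_{T+1}\notin W$ if $n=0$. By \eqref{trap}, $p\ge ce^{-C\Gamma(0,n)}\ge c'e^{-C\Gamma(r,n)}$.
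\end{proof}

For regular schedules, only the dwell time matters.
\begin{corollary}\label{rate}
If a family of admissible schedules has dwell time $\tau\in[\sqrt T,T]$, then $p\asymp\tau^{-\alpha}$ for all large $T$ and every initial law with $\E f(x_1)\le F$.
\end{corollary}
\begin{proof}
Choose $a,b$ with $aH_m\le1/4$ and $bH_m\ge2$ for all $m\ne o$, and consider a term of \eqref{upper}. If $\beta_t<a\ln T$, then $R_m(t)\ge cT^{1/4}$. If $\beta_t>b\ln T$, then $e^{-U_m\beta_t}\le T^{-2\alpha}$. Otherwise $R_m(t)\ge cy$ with $y=\tau e^{-H_m\beta_t}$, and the term is at most $(y/\tau)^{U_m/H_m}e^{-cy}\le C\tau^{-\alpha}$.

For the lower bound, let $m$ attain $\alpha$, and let $t$ be the last index with $H_m\beta_t\le\ln\tau$. Summing over unit intervals of $\beta$ gives $R_m(t)\le C+CT^{1-bH_m}\le C'$, while $R_m(0)\ge cT^{1/4}$. So \eqref{lower} applies and gives $p\ge c\tau^{-\alpha}$.
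\end{proof}

\subsection{Optimality of the logarithmic step size}
\begin{theorem}\label{log}
Under Assumptions 1--3, fix any $\eta_0>0$ and any $0<\varepsilon<\min_{m\ne o}U_m$. For all large $T$ and every initial law with $\E f(x_1)\le F$, SGD with the step size \eqref{logstep} satisfies
\[
p\ \asymp\ \Pb\big(f(x_{T+1})>\varepsilon\big)\ \asymp\ \Big(\frac{\ln^2T}{T}\Big)^{\alpha}.
\]
\end{theorem}
\begin{proof}
Let $\gamma=\max\{0,1-1/(\eta_0L)\}$ and $\gamma'=(1+\gamma)/2<1$. Only steps with $t<T^\gamma$ can exceed $1/L$. Each of them multiplies $1+\E f$ by at most a constant, since $\|\nabla f\|^2\le2Lf$. The steps with $T^\gamma\le t\le T^{\gamma'}$ lie in $[\eta_0(1-\gamma'),1/L]$. By Lemma \ref{drift},
\begin{equation}\label{recover}
\E f(x_t)\le\big(1+\E f(x_1)\big)\exp\big(CT^\gamma-cT^{\gamma'}\big)+C\qquad\text{for all }t\ge T^{\gamma'}.
\end{equation}
From step $\lceil T^{\gamma'}\rceil$ on, the schedule is admissible and has dwell time $T/\ln^2T$ by Lemma \ref{dwell}. Corollary \ref{rate} gives the order of $p$.

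Every component of $\{f\le\varepsilon\}$ contains a local minimizer, so $\{f\le\varepsilon\}\subset W$ and $\Pb(f(x_{T+1})>\varepsilon)\ge p$. Conversely, the proof of \eqref{upper} bounds $\Pb(Y_n\ne o)$ by the right side of \eqref{upper}. If $Y_n=o$, Lemma \ref{climb} shows that $f(x_{T+1})>\varepsilon$ with probability at most $Ce^{-k_n\varepsilon/2}$. This is negligible, because $k_n/\ln T\to\infty$ by Lemma \ref{dwell}.
\end{proof}

The next theorem compares this rate with all admissible schedules, including those that depend on $f$.
\begin{theorem}\label{opt}
Under Assumptions 1--3, let $m$ attain $\alpha$, let $x_1=m$, and let $T$ be large.
\begin{enumerate}
\item[(i)] For each $\sigma$, the infimum of $p$ over admissible schedules is of order $(\ln T/T)^\alpha$.
\item[(ii)] Take any admissible schedule that does not depend on $\sigma$. Let $n_T$ be the number of its steps with $\eta_t\le6H_m/(\sigma_1^2\ln T)$. For all $\sigma$ in a subset of $[\sigma_1,\sigma_2]$ of relative measure at least $0.99$,
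\[
p\ge c\Big(\frac{\ln^2T}{\max\{n_T,\sqrt T\}}\Big)^\alpha\ge c\Big(\frac{\ln^2T}T\Big)^\alpha .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $j\ne o$, put $u_j=H_j^{-1}\ln(T/\ln T)$. Let $t$ be the last index with $\beta_t\le u_m$. Then $R_m(t)\le CTu_m^{-1}e^{-H_mu_m}\le C$, and \eqref{lower} gives the lower bound.

For the upper bound, take $\lfloor\gamma Te^{-H_jq/2}\rfloor$ steps with $\beta=u_j-q$, for each $j\ne o$ and each integer $0\le q\le u_j/2$. For a small constant $\gamma>0$ this uses at most $T$ steps. Give the remaining steps the smallest of these sizes, and sort the schedule. Whenever $\beta_t<u_j-q$ for such a $q$, we have $R_j(t)\ge ce^{H_jq/2}$. So each term of \eqref{upper} that belongs to $j$ is at most
\[
e^{-U_ju_j}\Big(1+\sup_{q\ge0}\exp\big(U_j(q+1)-ce^{H_jq/2}\big)\Big)+\exp\big(-ce^{H_ju_j/4}\big)\le C\Big(\frac{\ln T}T\Big)^\alpha .
\]

(ii) Let $\Lambda=\ln(\max\{n_T,\sqrt T\}/\ln^2T)$, which is at least $\frac13\ln T$. Put $\theta=2H_m/\sigma^2$ and $\bar\theta=2H_m/\sigma_1^2$, so that $H_m\beta_s=\theta/\eta_s$. Let $t(\theta)$ be the last index with $H_m\beta_t\le\Lambda$. Then
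\[
\int_0^{\bar\theta}R_m(t(\theta))\,d\theta
=\sum_s\int_0^{\bar\theta}\eta_se^{-\theta/\eta_s}\mathbf 1\{\theta>\Lambda\eta_s\}\,d\theta
\le e^{-\Lambda}\sum_{s:\ \eta_s\le\bar\theta/\Lambda}\eta_s^2
\le e^{-\Lambda}n_T\frac{9\bar\theta^2}{\ln^2T}\le9\bar\theta^2 .
\]
The change of variables $\sigma\mapsto\theta$ is bi-Lipschitz on $[\sigma_1,\sigma_2]$. By Markov's inequality, $R_m(t(\theta))\le C$ on a set of $\sigma$ of relative measure at least $0.99$. On that set, \eqref{lower} gives $p\ge ce^{-\alpha\Lambda}$.
\end{proof}

Finally, warm restarts remove the need to know the horizon, which a single decaying sequence cannot do.
\begin{corollary}[SGD with warm restarts]\label{warm}
Let Assumptions 1--3 hold.
\begin{enumerate}
\item[(i)] For any fixed $\eta_0$, Algorithm \ref{alg} with $T_i=2^i$ fails with probability of order $(\ln^2T/T)^\alpha$ as $l\to\infty$, where $T=\sum_{i\le l}T_i$. With $l$ cycles of one large length $T_1$, the order is $(\ln^2T_1/T_1)^\alpha$, uniformly in $l$.
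\item[(ii)] Let $x_1=m\ne o$. For every infinite non-increasing sequence in $(0,1/L]$, there is a $\sigma>0$ for which $p\ge T^{-o(1)}$ along a sequence of horizons $T\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By \eqref{recover}, $\E f$ is uniformly bounded at the starts of the cycles. Apply Theorem \ref{log} to the last cycle.

(ii) If $\eta_t\ln t$ is bounded, then $R_m(0)$ is bounded in $T$ for small $\sigma$, and \eqref{lower} with $t=0$ gives $p\ge c$. Otherwise $\beta_T=o(\ln T)$ along a subsequence, and we use \eqref{lower} with $t=T$.
\end{proof}

\section{Comparison of Step Sizes}
\subsection{Methods}
We apply the results above to the common predetermined schedules. The comparison is analytical; we report no experiments. The competing schedules are admissible with fixed parameters, and the run starts at a minimizer $m$ that attains $\alpha$.

\subsection{Results and Discussion}
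\begin{itemize}
\item \emph{Constant and stagewise step sizes.} With finitely many fixed values, $\beta_T$ is bounded, so $p\ge c$ by \eqref{lower} with $t=T$.
\item \emph{Fast decay.} For step sizes $O(1/\sqrt t)$ or $O(1/t)$, the sum $R_m(0)$ is bounded, so $p\ge c$. The same holds whenever $\eta_1=o(1/\ln T)$. This includes the choice $\eta_0\asymp\ln T/\sqrt T$ that optimizes the stationarity bound in \cite{source}.
\item \emph{Step decay.} Suppose that the step sizes lie in $\{\eta_0q^{-j}:j\ge0\}$, where $q>1$. Let $\beta$ correspond to one of these values, and take $T=\lfloor e^{H_m\beta}\rfloor$. At the last index with $\beta_t<\beta$, we have $\beta_t\le\beta/q$ and $R_m(t)\le C$. Hence $p\ge cT^{-\alpha/q}$ for infinitely many $T$, wherever the milestones are placed.
\item \emph{Cosine, linear and exponential decay.} Lemma \ref{dwell} and Corollary \ref{rate} give the orders in Table \ref{tab}.
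\item \emph{Any fixed shape.} Let $\eta_t=h(t/T)$, with $h$ non-increasing and positive on $[0,1)$. Then $n_T=o(T)$. By Theorem \ref{opt}(ii), for most $\sigma$ the failure probability exceeds that of the logarithmic step size by a factor that tends to infinity.
\end{itemize}
The last item explains the advantage of \eqref{logstep}. An optimal tuning-free schedule must spend a constant fraction of its steps at size $O(1/\ln T)$, and no fixed shape does so.

The rates also apply in high dimension to the sum of $q$ copies of $f$ on orthogonal subspaces, an example of the block-separable structure studied in \cite{ozgul}. From a deterministic start with $f\le F$ in each subspace, the copies evolve independently. By Theorem \ref{log}, the logarithmic step size places all of them in $W$ with probability at least $2/3$ once $T\ge Cq^{1/\alpha}\ln^2(2q)$. No spectral assumption is needed.

\section{Conclusion}
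We gave a two-sided formula for the probability that SGD with a decaying step size ends in the wrong well. It shows that the logarithmic step size, with any fixed $\eta_0$, attains the best order available to an admissible schedule that does not know the noise level exactly. Its advantage over the cosine step size is a factor $\sqrt{\ln T}$ in the horizon.

The results assume isotropic Gaussian noise and non-degenerate critical points, and their constants depend on $f$ and its dimension. They therefore do not by themselves explain experiments on neural networks. The optimality statement concerns the last iterate of non-increasing schedules bounded by $1/L$, and does not cover methods that select an iterate by its function value. Mini-batch noise and manifolds of minimizers are natural next cases.

\subsection*{Appendix A}

\begin{proof}[Proof of Lemma \ref{dwell}]
For $u\asymp\ln T$, the condition $u<\beta_t\le u+1$ selects an interval of step sizes of length $\asymp\ln^{-2}T$, located at $\eta\asymp1/\ln T$. The sum is therefore of order $|dt/d\eta|\ln^{-3}T$, with negligible rounding error. For \eqref{logstep} we have $t=T\exp(-\eta\ln T/\eta_0)\asymp T$, so $|dt/d\eta|\asymp T\ln T$. For the other three schedules, $|dt/d\eta|$ has order $T\eta^{-1/2}$, $T\eta^{1/q-1}$ and $T/(\eta\ln T)$, respectively.
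\end{proof}

\begin{proof}[Proof of Lemma \ref{drift}]
Let $g=\nabla f(x)$. Smoothness gives $\E f(x^+)\le f(x)-\frac\eta2\|g\|^2+C\eta^2$, and Assumption 2 gives the first claim. Smoothness also gives
\[
f(x^+)-f(x)\le-\eta(1-L\eta)\|g\|^2-\eta\sigma\langle g,\xi\rangle+L\eta^2\sigma^2\|\xi\|^2 .
\]
Use the identity $\E e^{\langle v,\xi\rangle+s\|\xi\|^2}=(1-2s)^{-d/2}e^{\|v\|^2/(2-4s)}$. Here $s=\lambda L\eta^2\sigma^2\le2L\eta$ and $\|v\|^2/2=\lambda\eta(\lambda/\beta)\|g\|^2$. This yields \eqref{expo} for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{climb}]
We may assume that $k$ is large. Choose finitely many disjoint intervals $[a_q,b_q]\subset(a,a')$, in increasing order, that contain no critical value and have total length at least $a'-a-\epsilon/4$. Let $\zeta>0$ be small. If a step starts in $\{f\le a'\}$ and $f$ varies along it by more than $\zeta$, then $\|\xi_t\|\ge c\beta_t$. Such a step occurs with total probability at most $Ce^{-ck^2}$.

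In the absence of such a step, a path that reaches $\{f\ge a'\}$ crosses each interval in turn. That is, there are times $s_1<s_1'\le s_2<s_2'\le\cdots$ with
\[
f(x_{s_q})\le a_q+\zeta,\qquad f(x_{s_q'})\ge b_q,\qquad f(x_t)\in[a_q,b_q]\quad(s_q\le t<s_q').
\]
Fix the times $s_q$, and put $\lambda_q=(1-\zeta)\lfloor\beta_{s_q}\rfloor$. The gradient is bounded away from zero on $f^{-1}([a_q,b_q])$. By \eqref{expo}, $e^{\lambda_qf(x_t)}$ is a supermartingale from time $s_q$ until $f$ leaves this interval. So the $q$-th crossing has conditional probability at most $e^{-\lambda_q(b_q-a_q-\zeta)}$. Multiplying, and summing over the $s_q$, gives the bound
\[
\prod_qCk^2e^{-(1-\zeta)k(b_q-a_q-\zeta)},
\]
which is at most $Ce^{-k(a'-a-\epsilon)}$ for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{jump}]
Throughout, $k$ is large. In Steps 1--5 and 7, the step sizes form any monotone sequence with $\lfloor\beta_t\rfloor=k$, so that $\eta_t\asymp1/k$. Both directions of monotonicity are allowed, and we extend a sequence by repeating its last term when needed. Write $\Delta_t=x_{t+1}-x_t$ and $g_t=\nabla f(x_t)$. Let $B_z(\rho)$ be the ball of radius $\rho/\sqrt k$ around $z\in\mathcal Z$.

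\medskip\noindent\emph{Step 1: densities.} The $\ell$-step transition density satisfies
\begin{equation}\label{dens}
p_\ell(x,y)\le C\Big(\frac{k^2}{\min\{\ell,k\}}\Big)^{d/2},\qquad\text{and}\qquad p_k(x,y)\ge c_\rho k^{d/2}\quad\text{for }x,y\in B_z(\rho).
\end{equation}
For the upper bound we may assume $\ell\le k$. Let $\gamma_s=N(0,sI_d)$. Write $\pi\prec s$ if $\pi(E)\le\gamma_s(E^*)$ for all Borel sets $E$, where $E^*$ is the centered ball with the volume of $E$. The map $x\mapsto x-\eta\nabla f(x)$ is a diffeomorphism with Jacobian at least $(1-\eta L)^d$. So it sends a law $\pi\prec s$ to a law $\prec(1-\eta L)^2s$. The Riesz inequality \cite[Theorem 3.7]{lieb} states that $\int u\,(v*w)\le\int u^*(v^**w^*)$ for non-negative integrable functions and their symmetric decreasing rearrangements. If $\pi\prec s$, it gives
\[
(\pi*\gamma_v)(E)\le\int\pi^*\,(\mathbf 1_{E^*}*\gamma_v)\le\gamma_{s+v}(E^*),
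\]
where the last step holds because $\mathbf 1_{E^*}*\gamma_v$ is radially decreasing. By induction, the law after $\ell\le k$ steps is $\prec c\ell/k^2$, which bounds its density.

For the lower bound, compare SGD with the Gaussian walk whose increments are $\eta_t\sigma\xi_t$. Its $k$-step density from $x$ to $y$ is at least $c_\rho k^{d/2}$. The likelihood ratio of SGD to the walk is $e^{-Z}$, where
\[
Z=\sum_t\Big(\frac{\beta_t}2\langle g_t,\Delta_t\rangle+\frac{\|g_t\|^2}{2\sigma^2}\Big).
\]
Under the bridge of the walk from $x$ to $y$, we have $\E\|\Delta_t\|^2\le C_\rho/k^2$ and $\E\|g_t\|^2\le C_\rho/k$. Also,
\[
\Big|\sum_t\langle g_t,\Delta_t\rangle\Big|\le|f(y)-f(x)|+\frac L2\sum_t\|\Delta_t\|^2,\qquad|f(y)-f(x)|\le\frac{C_\rho}k .
\]
Since $|\beta_t-k|\le1$, it follows that $\E|Z|\le C_\rho$. Jensen's inequality completes \eqref{dens}.

\medskip\noindent\emph{Step 2: descent from a saddle.} By \eqref{morse} and \eqref{expo}, we can choose $\rho_0\ge1$ and $C_1$ such that, with $B_z=B_z(\rho_0)$,
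\begin{equation}\label{super}
\E\,e^{k(f(x^+)-f(x))/2}\le
\begin{cases}e^{-1/k}&\text{if }x\notin\bigcup_{z\in\mathcal Z}B_z,\\ e^{C_1/k}&\text{always.}\end{cases}
\end{equation}
For $z\in\mathcal Z\setminus\M$, let $v$ be a unit eigenvector of $\nabla^2f(z)$ with a negative eigenvalue. Let $G_z^\pm$ be the balls of radius $1/\sqrt k$ around $z\pm\rho_1v/\sqrt k$. Choose $\rho_1$ so large that $f\le f(z)-(L\rho_0^2+6)/k$ on them.

We claim that, for any fixed $K$, iterates started in $G_z^\pm$ avoid $B_z$ and stay in their component of $\{f<f(z)\}$ for $4N$ steps with probability at least $3/4$. While $f(z)-3\delta<f(x_t)<f(z)-L\rho_0^2/k$, the iterate lies outside all the balls $B_{z'}$. By \eqref{super}, it leaves this range at the top with probability at most $e^{-3}$. After it leaves at the bottom, it returns to the value $f(z)-\delta$ with probability $o(1)$, by Lemma \ref{climb}. Except with probability $o(1)$, all steps started in $\{f<f(z)\}$ have length at most $1/\sqrt k$. On such a step, $f$ exceeds its larger endpoint value by at most $L/(8k)$. This proves the claim.

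\medskip\noindent\emph{Step 3: reaching a core.} For a suitable $K$ and every $x$,
\begin{equation}\label{relax}
\Pb_x(\text{no core is visited within }N/4\text{ steps})\le C(1+f(x))e^{-Ak}.
\end{equation}
Let $\ell=N/8$, and let $b_1$ be a large constant above all critical values. By Lemma \ref{drift}, $\E f(x^+)\le(1-\mu\eta/2)f(x)$ when $f(x)>b_1$. So $\{f\le b_1\}$ is entered within $\ell$ steps, except with probability at most $f(x)e^{-c\ell/k}$. Run $\ell$ further steps, and let $V$ count those started in $\bigcup_zB_z$. By \eqref{super} and $f\ge0$,
\[
\E\exp\big((\ell-(1+C_1)V)/k\big)\le e^{kb_1/2}.
\]
Hence $V\ge\ell/(2+2C_1)$, except with probability at most $e^{kb_1/2-\ell/(2k)}$.

If in addition no core is visited, then some $B_z$ with $z\notin\M$ receives at least $c\ell/k$ visits that are spaced at least $k$ steps apart. After each visit, \eqref{dens} puts the iterate in $G_z^+$ exactly $k$ steps later with probability at least $c$. By Step 2, it then makes no further visit with probability at least $3/4$. So that many visits have probability at most $Ce^{-c\ell/k}$. None of these constants depends on $K$. Since $\ell/k=Kk/8$, a large multiple $K$ of $8$ gives \eqref{relax}. We now fix $K$.

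\medskip\noindent\emph{Step 4: approximate reversibility.} Call a sequence of iterates \emph{tame} if
\[
\max_tf(x_t)\le b_2:=b_1+A+1,\qquad\max_t\|\Delta_t\|\le C_2/\sqrt k,\qquad\sum_t\|\Delta_t\|^3\le C_2/k .
\]
For a suitable $C_2$, a run of at most $4N$ steps from $\{f\le b_1\}$ is tame except with probability $Ce^{-Ak}$. The first condition follows from Lemma \ref{climb}. For large $C_3$, all $\|\xi_t\|$ are at most $C_3\sqrt k$ except with probability $Ce^{-Ak}$, which gives the second. For the third, let $X_t=\|\xi_t\|^3\mathbf 1\{\|\xi_t\|\le C_3\sqrt k\}$ and $s=1/(4C_3\sqrt k)$. Then
\[
\E e^{sX_t}\le1+s\,\E\big[\|\xi_t\|^3e^{\|\xi_t\|^2/4}\big]\le e^{Cs}.
\]
Thus $\sum_tX_t\le C'N$ except with probability $e^{-ck^{3/2}}$, and we use $\|\Delta_t\|\le C(1+\|\xi_t\|)/k$.

We compare a trajectory with its reversal, as in \cite{crooks}. Let $P(\omega)$ be the density of $\omega=(x_0,\dots,x_\ell)$ given $x_0$. Let $\check P(\omega)$ be the density of $(x_\ell,\dots,x_0)$ given $x_\ell$, for SGD with the step sizes in reverse order. The Gaussian densities give
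\[
\ln\frac{P(\omega)}{\check P(\omega)}=-\sum_t\frac{\beta_t}2\langle g_t+g_{t+1},\Delta_t\rangle+\frac{\|g_\ell\|^2-\|g_0\|^2}{2\sigma^2}.
\]
By Assumption 1, $\frac12\langle g_t+g_{t+1},\Delta_t\rangle=f(x_{t+1})-f(x_t)+O(\|\Delta_t\|^3)$. Since $\beta_t-k$ is monotone and lies in $[0,1)$, summation by parts gives $|\sum_t(\beta_t-k)(f(x_{t+1})-f(x_t))|\le3\max_tf(x_t)$. Therefore
\begin{equation}\label{rev}
e^{-kf(x_0)}P(\omega)\asymp e^{-kf(x_\ell)}\check P(\omega)\qquad\text{for tame }\omega.
\end{equation}

\medskip\noindent\emph{Step 5: proof of (i).} Consecutive checkpoints of a block are at most $3N$ steps apart. So it suffices to bound the probability of reaching $B_j$ from $x\in B_i$ within $3N$ steps. Put $\phi=\Phi(i,j)$, which exceeds $U_i$ and $U_j$.

Extend such a path by two segments to a curve from $i$ to $j$. The map $y\mapsto y-\nabla f(y)/L$ fixes $i$ and $j$, and lowers $f$ by at least $\|\nabla f(y)\|^2/(2L)$. The image of the curve must reach $\{f\ge\phi\}$. Hence the path itself meets
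\[
\Sigma_0=\{y:f(y)\ge\phi+\|\nabla f(y)\|^2/(2L)\}.
\]
Let $\vartheta$ be the first time at which the iterate lies within $C_2/\sqrt k$ of some $y\in\Sigma_0$. By Step 4, it suffices to bound $\Pb(\vartheta\le3N)$.

Choose $\gamma\in(0,1)$ so that any $\lceil\gamma k\rceil$ step sizes have sum at most $1/(16L)$. By the inequalities of Kolmogorov and Gronwall, with conditional probability at least $1/2$, each of the $\lceil\gamma k\rceil$ iterates $w$ after time $\vartheta$ satisfies
\[
\|w-y\|\le\|\nabla f(y)\|/(8L)+C/\sqrt k .
\]
For such $w$, smoothness gives $f(w)\ge\phi+\|\nabla f(y)\|^2/(4L)-C/k$ and $\|\nabla f(w)\|^2\le3\|\nabla f(y)\|^2+C/k$. So these iterates lie in
\[
\Sigma=\{w:f(w)\ge\phi+\|\nabla f(w)\|^2/(12L)-C_4/k\}.
\]

The set $\Sigma$ is at distance at least $c$ from $B_i$. In the first $\gamma'k$ steps of a tame run, the gradients move the iterate by at most $C\gamma'$, and the accumulated noise is Gaussian with variance at most $C\gamma'/k$. For a small constant $\gamma'$, a tame run therefore visits $\Sigma$ during these steps with probability at most $Ce^{-Ak}$. For $\ell\ge\gamma'k$, we use \eqref{rev}, then \eqref{dens} for the reversed step sizes, and then \eqref{morse}:
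\begin{align*}
\Pb_x(x_\ell\in\Sigma,\text{ tame})&\le Ck^{d/2}\int_{\Sigma\cap\{f\le b_2\}}e^{-k(f(w)-U_i)}dw\\
&\le Ce^{-k(\phi-U_i)}k^{d/2}\int_{\{f\le b_2\}}e^{-k\|\nabla f(w)\|^2/(12L)}dw\le Ce^{-k(\phi-U_i)}.
\end{align*}
Apply Markov's inequality to the number of visits to $\Sigma$ up to time $4N$. This gives
\[
\tfrac12\Pb(\vartheta\le3N)\le Ce^{-Ak}+\frac{4N}{\gamma k}\,Ce^{-k(\phi-U_i)}\le Cke^{-k(\phi-U_i)}.
\]

\medskip\noindent\emph{Step 6: proof of (iii) and (iv).} The stretch in (iii) contains at most $4Kj^2$ steps of each block $j\ge k$, and starts where $f\le U_i+\delta/2$. So Lemma \ref{climb} applies. For (iv), apply \eqref{relax} at the start of the cell, and bound the expected value of $f$ there by Lemma \ref{drift}.

\medskip\noindent\emph{Step 7: proof of (ii).} We first find a saddle. Each component of $\{f<\phi\}$ contains a local minimizer, and none meets both $S$ and $\M\setminus S$. Let $O^+$ be the union of the components that meet $S$, and $O^-$ the union of the others. A pair of minimizers that attains $\phi$ lies in one component of the compact set $\{f\le\phi\}$. This component is covered by $\overline{O^+}\cup\overline{O^-}$, because any other point of $\{f\le\phi\}$ is a strict local minimizer with value $\phi$, and hence isolated. So there is a point $z\in\overline{O^+}\cap\overline{O^-}$.

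We have $f(z)=\phi$, and $\{f<\phi\}$ is disconnected in every neighborhood of $z$. By the implicit function theorem and the Morse lemma, $z$ is a critical point of index one, and near $z$ the set $\{f<\phi\}$ has two components. They are separated by the hyperplane $z+v^\perp$. After choosing the sign of $v$, we have $G_z^\pm\subset O^\pm$.

Next we choose $i$ and $j$. Consider the reference sequence $\beta_t\equiv k$, started from the uniform law on $G_z^+$. By Steps 2 and 3, there is an $i\in S$ such that, with probability at least $1/(2|\M|)$, the iterates reach $B_i$ within $N/4$ steps while staying in $O^+\setminus B_z$. In the same way, $G_z^-$ gives $j\in\M\setminus S$. Joining $i$ and $j$ through $z$ shows that $\Phi(i,j)=\phi$.

These two events have probability at least $c$ for every sequence with $\lfloor\beta_t\rfloor=k$. Indeed, its step sizes differ from the reference ones by factors $1+O(1/k)$. So on $\{f\le\phi\}$, the one-step Gaussian laws have $\chi^2$-divergence at most $C/k^2$. For either event $E$, the Cauchy--Schwarz inequality gives $\Pb_{\rm ref}(E)^2\le(1+C/k^2)^N\,\Pb(E)\le C\,\Pb(E)$.

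We also need one local fact. In a small fixed ball around $j$, strong convexity gives $\E\|x^+-j\|^2\le(1-c\eta)\|x-j\|^2+C\eta^2$. By Lemma \ref{climb}, iterates started in $B_j$ leave this ball within $N$ steps with probability $o(1)$. Hence there is a $\rho_2\ge\rho_0$ such that, for each $\ell\le N$, with probability at least $1/2$ they stay in the ball and lie in $B_j(\rho_2)$ after $\ell$ steps.

Now start at a checkpoint in $B_j$. By \eqref{dens}, the law $k$ steps later has density at least $ck^{d/2}$ on $B_j(\rho_2)$. Call this time $0$. For each multiple $\ell$ of $k$ in $[N/4,N/2]$, let $E_\ell$ be the event that
\[
x_0,\dots,x_\ell\notin B_z,\qquad x_\ell\in G_z^-,\qquad x_{\ell+k}\in B_z,\qquad x_{\ell+2k}\in G_z^+,
\]
and that $B_i$ is reached within $N/4$ further steps. By \eqref{rev}, the first two conditions have probability at least
\[
ce^{-k(\phi-U_j)}k^{d/2}\int_{G_z^-}\check\Pb_w\big(\text{the run is tame, avoids }B_z\text{, and ends in }B_j(\rho_2)\big)\,dw\ \ge\ c'e^{-k(\phi-U_j)}.
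\]
Here $\check\Pb_w$ refers to $\ell$ steps from $w$ with the reversed step sizes, and the last inequality uses the choice of $j$, the local fact and Step 4. The remaining conditions have conditional probability at least $c$, by two applications of \eqref{dens} and the choice of $i$.

On $E_\ell$, the first visit to $B_z$ after time $0$ occurs in $(\ell,\ell+k]$. So these events are disjoint, and there are $\asymp k$ of them. Thus, with probability at least $cke^{-k(\phi-U_j)}$, the core $B_i$ is reached within $3N/4+3k\le N$ steps of the checkpoint. This is before the next cell begins. By Step 5 and \eqref{relax}, the next label is then $i$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hit}]
We order $\M\setminus S$ as in Prim's spanning tree algorithm \cite{prim}. Put $S_0=S$. Given $S_{a-1}\ne\M$, Lemma \ref{jump}(ii) provides a height $\phi_a$, a minimizer $j_a\notin S_{a-1}$ and a \emph{parent} of $j_a$ in $S_{a-1}$. Put $S_a=S_{a-1}\cup\{j_a\}$. The definition of $\phi_a$ gives, for $b<b'$,
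\begin{equation}\label{primeq}
\Phi(j_b,j_{b'})\ge\max_{b<a\le b'}\phi_a,\qquad\Phi(S,j_b)=\max_{a\le b}\phi_a .
\end{equation}
For the inequality $\le$ in the second formula, follow the parents from $j_b$ to $S$.

For weights $w_1\ge w_2\ge\dots>0$ and a small constant $\kappa\in(0,1)$, define
\[
\psi(j_b)=\sum_{a\le b}\kappa^aw_ae^{k\phi_a},\qquad\psi=0\ \text{ on }S\cup\{\dagger\}.
\]
A move from $j_b$ to its parent lowers $\psi$ by at least $\kappa^bw_be^{k\phi_b}$. A move to $j_{b'}$ with $b'>b$ raises it by at most $|\M|\kappa^{b+1}w_be^{k\Phi(j_b,j_{b'})}$, by \eqref{primeq}. No other move raises it. By Lemma \ref{jump}(i) and (ii), the expected increment of $\psi$ at $j_b$ is at most
\begin{equation}\label{psi}
k\,e^{kU_{j_b}}\kappa^bw_b\,(-c+C|\M|^2\kappa)\le-c'k\,e^{kU_{j_b}}w_b,
\end{equation}
once $\kappa$ is small enough.

For (i), take $w_a=1$. Then $\psi(Y_r)$ is a non-negative supermartingale until stopping, and $\psi(j)\asymp e^{k\Phi(S,j)}$ by \eqref{primeq}. The maximal inequality proves (i).

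For (ii), take $w_a=\max_{b\ge a}e^{-kU_{j_b}}$. Then \eqref{psi} is at most $-ck$, and $\psi\le Ce^{kD}$ by \eqref{primeq}. By optional stopping and Markov's inequality, from any state the labels stop within $\nu_1=\lceil Ce^{kD}/k\rceil$ moves with probability at least $1/2$. Iterating this proves (ii) for $\nu\ge\nu_1$.

Let $\nu<\nu_1$ and $\nu'=\lfloor\nu/3\rfloor$. It suffices to show that the labels stop within $\nu$ moves with probability at least $c\nu ke^{-kD}$. Apply the previous paragraph to $S\cup\{i\}$. From any state, the set $S\cup\{i,\dagger\}$ is reached within $\nu'$ moves, except with probability $\epsilon_k\le2\exp(-ce^{\delta k}/k)$. So we may assume that $i\notin S$ and that the labels start at $i$, with $2\nu'$ moves available.

Let $\vartheta$ be the earliest of three times: the stopping time, the first visit to $i$ after at least $\nu'$ moves, and move $2\nu'$. Let $\pi$ be the probability of having stopped by $\vartheta$. Optional stopping gives
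\[
(1-\pi-\epsilon_k)\psi(i)\le\E\psi(Y_\vartheta)\le\psi(i)-ck(1-\pi)\nu'.
\]
Hence $\pi+\epsilon_k\ge c(1-\pi)\nu ke^{-kD}$. Since $\nu ke^{-kD}\le C$ and $\epsilon_k=o(e^{-kD})$, we conclude that $\pi\ge c'\nu ke^{-kD}$.
\end{proof}

\end{document}
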